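# Safe Single-Trajectory Learning of Time-Delayed Polynomial Systems Near Rest: Necessary and Sufficient Conditions for a Delay-Independent Noise Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when informative data can be collected safely from a discrete-time input-affine polynomial system with unknown coefficients, bounded disturbances, and a known constant state delay $h$. The $n$-dimensional state is measured exactly and starts near the equilibrium at the origin. We first prove a fundamental lemma that needs no controllability. Every regressor reachable from rest without disturbances lies in a space computed from $n$ formal iterations of the dynamics. For long delays, $n+1$ generic input bursts of delay-independent length span this space. We then construct a feedback experiment that needs neither a model nor a backup controller. Safe identification is possible at a noise level common to all long delays if and only if this space is the whole regressor space and the delay-free part of the plant can be held near rest. Under these two conditions, and for small noise, not knowing the model costs a safety controller only a constant factor in the disturbance bound, independent of $h$. The results concern information; no computational efficiency is claimed.

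## I. Introduction

Transport, communication, and memory effects make many plants respond to states that they occupied long ago. When such a plant has safety constraints but no reliable model, it is attractive to design its controller from one recorded trajectory [1], [2]. For polynomial dynamics with state delay $h$, the work [1] proposes Krasovskii barrier certificates whose synthesis program has a size independent of $h$. It takes the trajectory as given, notes that persistence of excitation has no direct counterpart for its model, and suggests gathering the data with small inputs.

The delay, however, also obstructs the gathering of data. Starting from rest, the delayed coefficients are invisible for $h$ steps, and some can be invisible for $nh$ steps. Meanwhile, an unstable plant amplifies disturbances exponentially. Feedback is therefore needed before a model is available, and it may cancel the very signals that the experiment should reveal. This paper determines when safe data collection is nevertheless possible at a noise level that does not shrink with $h$.

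For controllable linear systems, the fundamental lemma [3] guarantees informative data once the order of excitation exceeds the state dimension. Data-driven control of linear delay systems is developed in [4] under rank conditions, and exciting inputs for particular nonlinear classes are designed in [5]. For delay-free polynomial systems, the Zariski closure of the set reachable from an equilibrium stops growing after as many steps as there are states [6]. Generic inputs are known to be informative [7], [8]. Applied to the augmented state of a delay system, these algebraic arguments involve $n(h+1)$ steps and degrees exponential in $h$.

In the model-based setting, skew polynomial rings give generic rank conditions for structural properties of nonlinear delay systems, including accessibility and identifiability [9]–[11]. We borrow this tool. We combine it with a valuation argument to determine all polynomial relations on the set reachable from an equilibrium, which may be a singular point.

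Safe learning has been studied with an initial safe policy [12] and with repeated short trajectories [13]. Safe data-driven regulation of linear systems with input delay is treated in [14]. Controlling a model that fits the data until it is refuted yields finitely many mistakes [15]. We use that idea between input bursts, at amplitudes so small that no mistake becomes a safety violation.

**Original contributions.** We treat the whole model class of [1], including underactuated plants with unknown input matrices, started near rest.

1. We prove a nonlinear analogue of the Cayley–Hamilton theorem for delay systems (Lemma 1). It yields a delay-independent rank test and a fundamental lemma without controllability (Theorem 1).
2. We construct an experiment of length at most $nh+O(1)$. If the delay-free part of the plant can be held near rest, its amplitude and estimation error are bounded independently of $h$ (Theorem 2).
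3. We show that this holding property and the rank test are together necessary and sufficient for safe identification uniformly over long delays (Theorem 3). Safety synthesis then loses only a constant factor in the disturbance bound (Corollary 1).

The term $nh$ is optimal in the worst case. For long delays, so is the exponent in our error bound, up to a factor arbitrarily close to one (Section V-C).

## II. System Description

### A. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and induced norms, $\mathbb B_R$ for the closed ball of radius $R$ about the origin, and $(a)_+=\max(a,0)$. We use standard facts on the dimension of fibers and projections of semialgebraic sets [16].

We also use the Remez inequality of [17]. If $Q\ne0$ is a polynomial of degree at most $D$ and $v$ is uniform on a cube in $\mathbb R^N$, then

$$
\Pr\big(|Q(v)|\le\zeta\max|Q|\big)\le4N\zeta^{1/D}\qquad(\zeta>0), \tag{1}
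$$

where the maximum is over the cube.

### B. Time-Delayed Uncertain Polynomial Systems

**Definition 1 (Plant).** The plant is

$$
x(k+1)=\Theta\varphi_k+w(k),\qquad \varphi_k=\varphi\big(x(k),x(k-h),u(k)\big), \tag{2}
$$

where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $h\ge1$, and $\|w(k)\|\le\varepsilon$. The dictionary $\varphi$ consists of $p$ distinct monomials. Each has total degree between $1$ and $d$ and degree at most one in $u$, and at least one involves the delayed state.

The matrix $\Theta$ is unknown and satisfies $\|\Theta\|<\rho$. The quantities $\varphi,h,\rho,\varepsilon$ are known, and all states, including the initial history, are measured. The models *consistent* with $T$ samples form the set

$$
\mathcal C_T=\big\{\hat\Theta:\ \|\hat\Theta\|\le\rho,\ \ \|x(k+1)-\hat\Theta\varphi_k\|\le\varepsilon\ \text{ for }0\le k<T\big\}.
$$

The model of [1] is obtained by listing the monomials of its current, delayed, and input terms in $\varphi$.

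**Definition 2 (Reachable Span).** A *trajectory from rest* has zero initial history and $w=0$. The space $\mathcal V_h\subseteq\mathbb R^p$ is the span of all regressors $\varphi_k$ on all trajectories from rest. Its orthogonal projector is $\Pi_h$.

**Definition 3 (Holdability).** Consider the delay-free part

$$
x(k+1)=\Theta\varphi\big(x(k),0,u(k)\big)+e(k). \tag{3}
$$

A causal feedback law *holds* $\Theta$ at level $s$ within radius $R\ge s$ for $N$ steps if the following is true. Whenever $x(0)$ and all $e(k)$ lie in $\mathbb B_s$, the states $x(0),\dots,x(N)$ and inputs $u(0),\dots,u(N-1)$ lie in $\mathbb B_R$.

Let $H(s)$ be the supremum over $N$ of the infimum of such radii. This function is nondecreasing. The plant is *holdable* if $H(s)\to0$ as $s\to0$.

*Remark 1.* If the linearization of (3) is stabilizable, then $H(s)=O(s)$. The same holds if the plant has a quadratic Krasovskii certificate and controller as in [1] on a neighborhood of the origin. Indeed, its decrease condition at histories $(x,0,\dots,0)$ is a quadratic Lyapunov inequality for (3). Holdability does not require the delayed plant to be stabilizable.

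Throughout, let

$$
h_1=(n+1)(n^2+p).
$$

**Definition 4 (Uniform Safe Learnability).** An *experiment* is a causal feedback law that stops at a finite time $T$. The plant is *uniformly safely learnable* if, for all $R,\mu>0$, there is $\varepsilon>0$ with the following property. For every $h\ge h_1$, some experiment keeps all states and inputs in $\mathbb B_R$ and ends with $\|\hat\Theta-\Theta\|\le\mu$ on $\mathcal C_T$. It must do so for all initial histories and disturbances with values in $\mathbb B_\varepsilon$.

## III. A Delay-Independent Fundamental Lemma

Let $u_{s,t}$, for integers $s\ge0$ and $t\in\mathbb Z$, be $m$-vectors of indeterminates. The vector $u_{s,t}$ stands for $u(k-s-th)$. On the ring $\mathcal R$ of real polynomials in their entries, define the shifts

$$
\tau u_{s,t}=u_{s+1,t},\qquad \sigma u_{s,t}=u_{s,t+1}.
$$

With $f=\Theta\varphi$, put

$$
X_0=0,\qquad X_{N+1}=f(\tau X_N,\ \sigma\tau X_N,\ u_{1,0}). \tag{4}
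$$

Since $f(0,0,0)=0$, induction on $N$ gives three facts.

- **(F1)** $X_N$ involves only the variables $u_{s,t}$ with $0\le t<s\le N$.
- **(F2)** Setting all $u_{N+1,t}$ to zero in $X_{N+1}$ gives $X_N$.
- **(F3)** Extend a trajectory from rest by zero to negative times. For $k\le N$, the substitution $u_{s,t}=u(k-s-th)$ sends $X_N$ to $x(k)$ and $\sigma X_N$ to $x(k-h)$.

**Definition 5 (Rank Test).** Let

$$
\Psi=\varphi(X_n,\ \sigma X_n,\ u_{0,0}).
$$

The space $\mathcal V\subseteq\mathbb R^p$ is the span of the coefficient vectors of $\Psi$. The *order* $\nu$ is the least nonnegative integer such that the coefficients of degree at most $\nu$ span $\mathcal V$. The plant passes the *rank test* if $\mathcal V=\mathbb R^p$.

None of these objects involves $h$. Since $X_1$ is linear in the input, $\nu\le\deg\Psi\le d^n$ whenever $\Psi\ne0$. The next lemma shows that $n$ iterations suffice, although the plant has $n(h+1)$ state variables.

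**Lemma 1 (Stabilization After $n$ Steps).** *Let $f:\mathbb R^{2n+m}\to\mathbb R^n$ be any polynomial map with $f(0)=0$. Let $I_N$ be the set of polynomials $P(y_0,y_1,\dots)$, in finitely many $n$-vectors, such that*

$$
P(X_N,\sigma X_N,\sigma^2X_N,\dots)=0.
$$

*Then $I_N=I_n$ for all $N\ge n$.*

*Proof.* **Step 1: one equality suffices.** By (F2), $I_{N+1}\subseteq I_N$. Given $P$, expand

$$
P\big(f(y_0,y_1,u_{1,0}),\ f(y_1,y_2,u_{1,1}),\dots\big)
$$

in monomials of the variables $u_{1,t}$, with coefficients $P_\alpha(y_0,y_1,\dots)$. These variables do not occur in $\tau X_N$ or its $\sigma$-shifts. Hence $P\in I_{N+1}$ if and only if every $P_\alpha$ lies in $I_N$.

Consequently, $I_N=I_{N+1}$ implies $I_{N+1}=I_{N+2}$. It remains to find one $N\le n$ with $I_N=I_{N+1}$.

**Step 2: a rank bounded by $n$.** Let $\mathcal K$ be the fraction field of $\mathcal R$, on which $\sigma$ is an automorphism. Let $\mathcal K[\Delta]$ be the skew polynomial ring with $\Delta a=\sigma(a)\Delta$. We use the following standard facts [18].

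- This ring has a skew field of fractions $\mathcal D$. Every injective homomorphism from it to a skew field extends to $\mathcal D$.
- Over a skew field, the largest number of right-independent columns of a matrix equals the size of its largest invertible submatrix. This rank is preserved by embeddings of skew fields.

For $a\in\mathcal R$ and an input coordinate $c$, define

$$
D_{s,c}\,a=\sum_t\frac{\partial a}{\partial u^c_{s,t}}\,\Delta^t\in\mathcal D.
$$

Then $D_{s,c}(\sigma a)=\Delta D_{s,c}a$. Thus, for $X\in\mathcal R^n$ and $G=P(X,\sigma X,\dots)$, the chain rule reads

$$
D_{s,c}G=L_P\,D_{s,c}X,\qquad L_P=\sum_t\frac{\partial P}{\partial y_t}(X,\sigma X,\dots)\,\Delta^t. \tag{5}
$$

Let $M_N$ be the $n\times mN$ matrix with columns $D_{s,c}X_N$, $1\le s\le N$, and let $r_N$ be its rank. Since $r_0=0$ and $r_{n+1}\le n$, there is $N\le n$ with $r_{N+1}\le r_N$. Fix this $N$.

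**Step 3: a valuation argument.** Let $\lambda$ be a central indeterminate. Replace every $u_{N+1,t}$ by $\lambda u_{N+1,t}$, and fix $\Delta$ and all other variables. This substitution is injective and commutes with $\sigma$. It therefore extends to an embedding

$$
\iota:\mathcal D\to\mathcal D((\lambda))
$$

into the skew field of formal Laurent series.

The matrix $M=\iota(M_{N+1})$ has entries in $\mathcal D[[\lambda]]$ and rank at most $r_N$. By (F2), its columns with $s\le N$ reduce to $M_N$ at $\lambda=0$.

Choose rows $A$ and columns $B$ that form an invertible $r_N\times r_N$ submatrix of $M_N$. The submatrix $M_{A,B}$ has an invertible constant term, so it is invertible over $\mathcal D[[\lambda]]$. By the rank bound, the columns $M_B$ span all columns of $M$. Hence

$$
\iota(D_{N+1,c}X_{N+1})=M_B\,\beta_c,\qquad \beta_c\in\mathcal D[[\lambda]]^{r_N}. \tag{6}
$$

Here $\beta_c$ has no negative powers of $\lambda$, because it is $M_{A,B}^{-1}$ times the rows $A$ of the left side. If $r_N=0$, the right side is zero.

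Let $P\in I_N$, and suppose that $G=P(X_{N+1},\sigma X_{N+1},\dots)\ne0$. Let $e$ be the least degree of a monomial of $G$ in the variables $u_{N+1,t}$. By (F2), $e\ge1$. For $s\le N$, the series $\iota(D_{s,c}G)$ is divisible by $\lambda^e$.

Multiply (6) on the left by $\iota(L_P)$ and use (5). It follows that every $\iota(D_{N+1,c}G)$ is also divisible by $\lambda^e$. But the part of $G$ of degree $e$ has a nonzero partial derivative in some $u^c_{N+1,t}$. That derivative contributes a nonzero coefficient of $\lambda^{e-1}$, a contradiction. Thus $I_N=I_{N+1}$. ∎

To relate $\Psi$ to an actual experiment, we stack $n+1$ windows of length $a\le h$. Put

$$
z_{i,t}=x(i+th),\qquad v_{i,t}=u(i+th),\qquad 0\le i<a,\quad 0\le t\le n.
$$

Without disturbances, the vector $z_i=(z_{i,0},\dots,z_{i,n})$ obeys the *cascade*

$$
z_{i+1,t}=f(z_{i,t},z_{i,t-1},v_{i,t}),\qquad \varphi_{i+nh}=\varphi(z_{i,n},z_{i,n-1},v_{i,n}), \tag{7}
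$$

where $z_{i,-1}=x(i-h)$ belongs to the initial history. We regard $\varphi_{i+nh}$ as its output. The cascade has dimension $n(n+1)$ for every delay. In exchange, its initial state $z_0=(x(0),x(h),\dots,x(nh))$ depends on the inputs $v$ themselves.

Split the indices $i$ into $K$ consecutive *blocks* of length $n+1$, and treat $z_0$ as a free parameter. For $g\in\mathbb R^p$, let $Q_j$ be $g^\top$ times the output at the last index of block $j$. We view $Q_j$ as a polynomial in the inputs of that block, with $z_0$ and the earlier inputs fixed. Let $y_j$ be its value at the applied inputs.

If the initial history and the state at the start of a block vanish, then

$$
Q_j=g^\top\Psi\quad\text{up to renaming variables}. \tag{8}
$$

To see this, number the block from $i=0$. Induction shows that, for $t'\ge i-1$, the state $z_{i,t'}$ is $X_i$ evaluated at $u_{s,t}=v_{i-s,t'-t}$. Now take $i=n$ and $t'\in\{n-1,n\}$.

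**Theorem 1 (Fundamental Lemma).** *For every plant (2):*

*(a) $\mathcal V_h\subseteq\mathcal V$ for every $h\ge1$.*

*(b) Let $h\ge h_1$. Consider the trajectory from rest with $u(i+th)=v_{i,t}$ for $0\le i<h_1$ and $0\le t\le n$, and zero input otherwise. For almost every $v$, its first $nh+h_1$ regressors span $\mathcal V$. In particular, $\mathcal V_h=\mathcal V$.*

*Proof.* (a) Let $g\perp\mathcal V$. The coefficients of $g^\top\varphi(y_0,y_1,u)$ with respect to $u$ lie in $I_n$. By Lemma 1, they lie in every $I_N$. By (F3), $g^\top\varphi_k=0$ on every trajectory from rest.

(b) We may assume that $\mathcal V\ne\{0\}$. Use (7) with $K=n^2+p$ blocks, zero history, and $z_0=(0,\xi)$, where $\xi\in\mathbb R^{n^2}$. By (8) and compactness, all $Q_j$ are nonzero for every unit $g\in\mathcal V$, provided that $(\xi,v)$ lies in a small open cube about zero.

Consider the semialgebraic set of such triples $(g,\xi,v)$ with $y_1=\dots=y_K=0$. Given $g$, $\xi$, and the earlier blocks, the inputs of each block are confined to the zero set of a nonzero polynomial. The dimension of the set is therefore at most

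$$
(p-1)+n^2+\dim v-K<\dim v.
$$

Its projection to the $v$-space has empty interior.

On the actual trajectory, $\xi$ is a polynomial function of $v$ that vanishes at zero. Hence, for some small $v$, no unit $g\in\mathcal V$ is orthogonal to all recorded regressors. By (a), these regressors span $\mathcal V$. Some minor of size $\dim\mathcal V$ of the data matrix is thus a nonzero polynomial in $v$, and so it is nonzero almost everywhere. ∎

*Remark 2.* Write $\Phi=[\varphi_0\ \cdots\ \varphi_{T-1}]$ and $X_+=[x(1)\ \cdots\ x(T)]$ for the data in (b). Every regressor on any other trajectory from rest equals $\Phi\alpha$ for some $\alpha$, and its successor state is $X_+\alpha$. These data therefore reproduce every trajectory from rest.

Some lower bound on $h$ is needed for $\mathcal V_h=\mathcal V$. For $x_1(k+1)=u(k)$ and $x_2(k+1)=x_1(k)$, the relation $x_2(k)=x_1(k-h)$ holds only when $h=1$.

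## IV. Data-Driven Construction of a Safe Experiment

The experiment of Theorem 1 ignores disturbances and leaves the plant uncontrolled between bursts. We now choose bursts that remain informative whatever happens between them, and then fill the gaps with feedback.

Fix an integer $\ell\ge1$, which trades burst length against accuracy, and let

$$
h_0=(n+1)\,d^n\big((\ell+1)(n+1)(n+p)+1\big)\ \ge h_1.
$$

To each delay we attach a disturbance-free *block model*.

- If $h\ge h_0$, it is the cascade (7), and we put $b=n$.
- If $h<h_0$, it is the plant with augmented state $z_i=(x(i),\dots,x(i-h))$, input $v_i=u(i)$, and output $\varphi_i$. We put $b=n(h+1)$.

In both cases we use $K$ blocks of length $b+1$, where

$$
q=(n+1)p+\dim z_0,\qquad K=d^b\big((\ell+1)q+1\big),\qquad a=(b+1)K.
$$

For the cascade, $a=h_0$. The polynomials $Q_j$ and values $y_j$ are defined as before, and $\deg Q_j\le d^b$.

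Let $\Psi_h$ be the final output of a block started from zero state and zero history. Its coefficients span $\mathcal V_h$. For $h\ge h_0$, this follows from (8) and Theorem 1. For $h<h_0$, the values of $\Psi_h$ are reachable regressors, and Lemma 1 applied to the augmented map gives the reverse inclusion.

Let $\nu_h$ be the order of $\Psi_h$, as in Definition 5. Then

$$
\nu_h=\nu\le d^n\quad(h\ge h_0),\qquad \nu_h\le d^{nh_0}\quad(h<h_0). \tag{9}
$$

There are only finitely many block models. Below, $c$ and $C$ denote positive constants that may depend on $\varphi,\rho,\ell,\Theta$. They never depend on $h$, $\varepsilon$, the amplitude $\eta$, the initial history, or the disturbance.

### A. Inputs That Excite Every Plant

Let $\Omega\subset\mathbb R^q$ be the set of triples $\omega=(\Theta,g,z_0)$ with $\|\Theta\|\le\rho$, $\|g\|\le1$, and every $n$-vector in $z_0$ in $\mathbb B_1$. Let $\bar y_j$ be the maximum of $|Q_j|$ over block inputs with entries in $[-\eta,\eta]$.

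**Lemma 2 (Universal Probing).** *There is $c>0$, depending only on $\varphi,\rho,\ell$, with the following property. For every $\eta\in(0,1]$ and every initial history with values in $\mathbb B_1$, some $v$ with entries in $[-\eta,\eta]$ satisfies*

$$
\max_j|y_j|\ \ge\ c\,\big(\min_j\bar y_j\big)^{1+1/\ell}\qquad\text{for all }\omega\in\Omega. \tag{10}
$$

*Proof.* There is a constant $L$ such that all $y_j$ and $\bar y_j$ are bounded by $L$ and are $L$-Lipschitz in $\omega$, uniformly in $v$, $\eta$, and the history. Draw the entries of $v$ independently and uniformly from $[-\eta,\eta]$.

For each level $s\in\{L,L/2,L/4,\dots\}$, put $\zeta=c_0s^{1/\ell}$, with $c_0$ so small that $\zeta\le1/2$. Choose a net of $\Omega$ with mesh $\zeta s/L$ and at most $C(\zeta s)^{-q}$ points. Call a net point *bad* if

$$
\bar y_j\ge s/2\quad\text{and}\quad|y_j|\le2\zeta s\qquad\text{for all }j.
$$

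Given the earlier blocks, $Q_j$ is fixed, and these inequalities imply $|y_j|\le4\zeta\bar y_j$. Applying (1) block by block, a point is bad with probability at most

$$
C\zeta^{K/d^b}=C\zeta^{(\ell+1)q+1}.
$$

The probability of a bad point at level $s$ is therefore at most

$$
C\zeta^{\ell q+1}s^{-q}=Cc_0^{\ell q+1}s^{1/\ell},
$$

where $C$ does not depend on $c_0$. For small $c_0$, the sum over all levels is less than one. Fix $v$ with no bad point.

Let $\omega\in\Omega$ have $s_*=\min_j\bar y_j>0$, and choose the level with $s\le s_*<2s$. At the nearest net point, every $\bar y_j$ is at least $s/2$, so some $|y_j|$ exceeds $2\zeta s$. At $\omega$, this value exceeds $\zeta s\ge(c_0/4)s_*^{1+1/\ell}$. ∎

This is a quantitative form of the dimension count in [8]. Since (10) holds for all $z_0$ at once, it survives any dependence of $z_0$ on the bursts, the feedback, and the disturbance.

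### B. Keeping the Experiment Near Rest

Choose $\Lambda\ge1$, depending only on $\varphi$ and $\rho$, such that

$$
\|\hat\Theta\varphi(x,y,u)\|\le\Lambda\max(\|x\|,\|y\|,\|u\|),\qquad
\|\hat\Theta\varphi(x,y,u)-\hat\Theta\varphi(x,0,u)\|\le\Lambda\|y\| \tag{11}
$$

whenever $\|\hat\Theta\|\le\rho$ and $x,y,u\in\mathbb B_1$. Let $S(k)$ be the maximum of $\sqrt m\,\eta$, the norms of $x(-h),\dots,x(k)$, and the norms of $u(0),\dots,u(k-1)$.

> **Algorithm 1: Safe data collection**
>
> **Require:** $\varphi,\rho,h,\varepsilon,\ell$, an amplitude $\eta$, and the initial history.
>
> 1. Choose $v$ as in Lemma 2.
> 2. If $h<h_0$, apply $v$ and stop at $T=a$.
> 3. Otherwise, apply $u(i+th)=v_{i,t}$ for $0\le i<a$ and $0\le t\le n$, and stop at $T=nh+a$. Fill each of the $n$ gaps with successive *episodes*.
> 4. When an episode starts at time $k$, set $s=(\Lambda+1)S(k)$. Choose $\hat\Theta\in\mathcal C_k$ and a law that holds $\hat\Theta$ at level $s$ for $h$ steps. Its radius must be at most twice the infimum over all such pairs.
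> 5. Apply this law until the gap ends or a *surprise* occurs, meaning that $\|x(k'+1)-\hat\Theta\varphi_{k'}\|>\eta$ at the current time $k'$.
>
> **Ensure:** The consistent set $\mathcal C_T$.

Step 4 is well defined. The true plant is always consistent, and the infimum is at least $s$ and is finite over a finite horizon. The algorithm does not need to know $H$.

**Lemma 3 (Confinement).** *Let the plant be holdable. There are $\eta_0>0$ and a function $r$, both independent of $h$, such that $\eta\le r(\eta)\le1$ on $(0,\eta_0]$, $r(\eta)\to0$ as $\eta\to0$, and the following holds. If $\eta\le\eta_0$, $\varepsilon\le\eta^{1+1/\ell}$, and the initial history has values in $\mathbb B_\eta$, then $S(T)\le r(\eta)$. If $H(s)=O(s)$, then $r(\eta)=O(\eta)$.*

*Proof.* Put

$$
\chi(S)=2(\Lambda+1)\,H\big((\Lambda+1)S\big).
$$

This function is nondecreasing, satisfies $\chi(S)\ge(\Lambda+1)S$, and tends to zero with $S$. We claim that one probing step or one episode increases $S$ to at most $\chi(S)$, provided that $\chi(S)\le1$. For a probing step, this follows from (11) and $\varepsilon\le S$.

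Consider an episode. Since the true plant is consistent, the chosen radius satisfies $R\le2H(s)\le1$. A gap is shorter than $h$, so every delayed state used in the episode precedes it and has norm at most $S$.

Until a surprise occurs, induction and (11) show that the trajectory solves (3) for $\hat\Theta$, with

$$
\|e\|\le\Lambda S+\eta\le s.
$$

Its states and inputs thus stay in $\mathbb B_R$. The state after a surprise has norm at most $\Lambda R+\varepsilon\le\chi(S)$. This proves the claim.

Let $J=(\ell+1)p+1$, and let $N_0$ bound the number of probing steps over all block models. Define $r(\eta)$ by applying $\chi$ to $\sqrt m\,\eta$ a total of $N_0+n+J$ times. Take $\eta_0$ so small that $r(\eta_0)\le1$. At most $n$ episodes end without a surprise. Hence $S\le r(\eta)$ up to and including the $J$-th surprise, if there is one.

We exclude $J$ surprises by a determinant count, familiar from linear bandits [19]. Put $\varepsilon'=\eta^{1+1/\ell}$, and reduce $\eta_0$ so that $\varepsilon'\le\eta/2$. Let $\psi_i$ be the regressor at the $i$-th surprise, and let $E_i=\hat\Theta-\Theta$ be the error of the model then in use. We have

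$$
\|E_i\psi_i\|\ge\eta/2,\qquad \|E_i\psi_j\|\le2\varepsilon'\quad(j<i),\qquad \|E_i\|\le2\rho.
$$

Put $V_i=\varepsilon'^2I+\sum_{j\le i}\psi_j\psi_j^\top$ and $g=E_i^\top E_i\psi_i/\|E_i\psi_i\|$. Then $g^\top\psi_i\ge\eta/2$ and $g^\top V_{i-1}g\le4(\rho^2+J)\varepsilon'^2$. By the Cauchy–Schwarz inequality,

$$
\frac{\det V_i}{\det V_{i-1}}=1+\psi_i^\top V_{i-1}^{-1}\psi_i\ \ge\ c\,\eta^{-2/\ell}.
$$

Since $\|\psi_i\|^2\le p$, we obtain

$$
c^J\eta^{-2J/\ell}\le\frac{\det V_J}{\det V_0}\le\Big(1+\frac{Jp}{\varepsilon'^2}\Big)^p\le C\eta^{-2(\ell+1)p/\ell}.
$$

This is impossible for small $\eta$, because $J>(\ell+1)p$. Finally, $H(s)=O(s)$ gives $\chi(S)=O(S)$, and hence $r(\eta)=O(\eta)$. ∎

### C. Learning and Safety Guarantees

**Theorem 2 (Delay-Independent Safe Experiment).** *Let the plant be holdable, and let $r$ be as in Lemma 3. There are $\eta_0,C>0$ with the following property. Let $h\ge1$, $0<\eta\le\eta_0$, and $\varepsilon\le\eta^{1+1/\ell}$. For every initial history with values in $\mathbb B_\eta$ and every admissible disturbance, Algorithm 1 stops at $T\le nh+C$, and:*

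*(a) All states and inputs lie in $\mathbb B_{r(\eta)}$.*

*(b) Every $\hat\Theta\in\mathcal C_T$ satisfies*

$$
\|(\hat\Theta-\Theta)\Pi_h\|\le C\big(r(\eta)+\varepsilon^{\ell/(\ell+1)}\eta^{-\nu_h}\big).
$$

*(c) If $\mathcal V_h=\mathbb R^p$, every $\hat\Theta\in\mathcal C_T$ satisfies*

$$
\|\hat\Theta-\Theta\|\le C\,\varepsilon\,\eta^{-(1+1/\ell)\nu_h}.
$$

*The exponents $\nu_h$ obey the delay-independent bounds (9).*

*Proof.* The bound on $T$ is immediate, and (a) is Lemma 3. Fix $g$ with $\|g\|\le1$. Apply Lemma 2 to $\omega=(\Theta,g,z_0)$, where $z_0$ is the value actually produced by the experiment. By (a), $\omega\in\Omega$.

The block model and the recorded windows have the same initial state and inputs. They run for a bounded number of steps in a bounded set, so they differ by at most $C\varepsilon$. Thus

$$
\max_j|y_j|\le\max_{k<T}|g^\top\varphi_k|+C\varepsilon.
$$

The history and the state at the start of each block have entries of size at most $Cr(\eta)$. The coefficients of $Q_j$ therefore differ from those of $g^\top\Psi_h$ by at most $Cr(\eta)$.

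By the definition of $\nu_h$, some coefficient of $g^\top\Psi_h$ of degree at most $\nu_h$ has modulus at least $c\|\Pi_hg\|$. Rescale the cube to unit size and use the equivalence of norms on polynomials of bounded degree. This gives

$$
\bar y_j\ge c\,\eta^{\nu_h}\big(\|\Pi_hg\|-Cr(\eta)\big)_+\qquad\text{for all }j.
$$

Inequality (10) now yields

$$
\max_{k<T}|g^\top\varphi_k|+C\varepsilon\ \ge\ c\Big[\eta^{\nu_h}\big(\|\Pi_hg\|-Cr(\eta)\big)_+\Big]^{1+1/\ell}. \tag{12}
$$

For $E=\hat\Theta-\Theta$, consistency gives $\|E\varphi_k\|\le2\varepsilon$. Taking $g=E^\top e/(2\rho)$ in (12), for all unit vectors $e$, proves (b).

For (c), write $\alpha=\eta^{(1+1/\ell)\nu_h}$, and reduce $\eta_0$ so that $Cr(\eta)\le1/2$. By (12), every unit $g$ satisfies

$$
\max_{k<T}|g^\top\varphi_k|\ge c\alpha-C\varepsilon.
$$

If $C\varepsilon\le c\alpha/2$, this gives $\|E\|\le4\varepsilon/(c\alpha)$. Otherwise $\varepsilon/\alpha$ is bounded below by a constant, and the claim follows from $\|E\|\le2\rho$. ∎

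Part (b) needs no identifiability. If $\eta\to0$ sufficiently slowly as $\varepsilon\to0$, the experiment recovers $\Theta\Pi_h$ uniformly in $h$. This is all that trajectories from rest can reveal, however long or unsafe they are.

**Theorem 3 (Necessary and Sufficient Condition).** *The plant (2) is uniformly safely learnable if and only if it is holdable and passes the rank test. In that case, Algorithm 1 with sufficiently small $\eta$ is a suitable experiment.*

*Proof.* Suppose that both conditions hold. By Theorem 1, $\mathcal V_h=\mathbb R^p$ for $h\ge h_1$. Given $R$ and $\mu$, choose $\eta\le\eta_0$ with $r(\eta)\le R$. By Theorem 2(c) and (9), one sufficiently small $\varepsilon$ serves all these delays.

Conversely, suppose that the plant is uniformly safely learnable. Put $\gamma=\rho-\|\Theta\|$, and take $\mu<\gamma$.

If $\mathcal V\ne\mathbb R^p$, choose unit vectors $g\perp\mathcal V$ and $e\in\mathbb R^n$. By Theorem 1(a), $\Theta+\gamma eg^\top$ is consistent with every trajectory from rest. This is a contradiction, so the rank test holds.

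Next fix $R$, and let $\varepsilon$ be as in Definition 4. Take $x(k)=0$ for $k<0$ and any $x(0)\in\mathbb B_\varepsilon$. During the first $h$ steps, the plant coincides with (3), and every monomial involving the delayed state vanishes. A coefficient of such a monomial can be changed by $\gamma$ without affecting consistency. The experiment must therefore last more than $h$ steps.

Its feedback law thus holds $\Theta$ at level $\min(\varepsilon,R)$ within radius $R$ for $h$ steps. Since $h$ is arbitrarily large, $H(\min(\varepsilon,R))\le R$. Since $R$ is arbitrary, the plant is holdable. ∎

We now turn to controller design. Let $\mathcal X$ and $\mathcal U$ be bounded state and input sets. Let $\mathcal X_b$ be the unsafe set and $\mathcal X_a\subseteq\mathcal X\setminus\mathcal X_b$ the initial set.

A causal controller with values in $\mathcal U$ is *safe for* $(\hat\Theta,\mu)$ if it keeps the plant $\hat\Theta$ in $\mathcal X\setminus\mathcal X_b$ forever. It must do so for all histories in $\mathcal X_a^{h+1}$ and all disturbances with values in $\mathbb B_\mu$.

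**Corollary 1 (Safety at a Constant Loss).** *Let the plant be holdable and pass the rank test. Let $\mathcal X_a$ and $\mathcal U$ contain neighborhoods of the origin. There are $\eta,C_*>0$ such that the following holds for every $h\ge h_1$ and $\varepsilon\le\eta^{1+1/\ell}$.*

*Suppose that some controller is safe for $(\Theta,C_*\varepsilon)$. Run Algorithm 1 from any history with values in $\mathbb B_\eta$. Then its data determine a controller that is safe for $(\Theta',\varepsilon)$ for every $\Theta'\in\mathcal C_T$. The experiment followed by this controller never leaves $\mathcal X\setminus\mathcal X_b$.*

*Proof.* Fix $\eta\le\eta_0$ such that the balls of radius $r(\eta)$ lie in $\mathcal X_a$ and $\mathcal U$. The experiment is then safe and ends with a history in $\mathcal X_a^{h+1}$. Put

$$
\beta=\operatorname{diam}(\mathcal C_T)\,\sup_{\mathcal X^2\times\mathcal U}\|\varphi\|.
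$$

This number is determined by the data. By Theorems 1 and 2(c), $\beta\le C\varepsilon$. Set $C_*=1+2C$, and pick any $\hat\Theta\in\mathcal C_T$.

While the states lie in $\mathcal X$, two consistent plants differ by a disturbance of norm at most $\beta$. By induction on time, a controller safe for $(\Theta,\varepsilon+2\beta)$ is safe for $(\hat\Theta,\varepsilon+\beta)$. The latter design problem, which involves only known quantities, therefore has a solution. By the same induction, any solution is safe for $(\Theta',\varepsilon)$ for all $\Theta'\in\mathcal C_T$. ∎

*Remark 3.* Feedback during data collection is essential. Consider $x(k+1)=2x(k)+\theta x(k-h)+u(k)+w(k)$ with zero history. Learning $\theta$ takes more than $h$ steps. Under a fixed input sequence, the choices $w(0)=\pm\varepsilon$ give values of $x(h)$ that differ by $2^h\varepsilon$. An open-loop experiment thus stays in $\mathbb B_R$ only if $\varepsilon\le2^{1-h}R$.

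*Remark 4.* Some restriction on the initial history is unavoidable. Even $x(k+1)=\theta x(k)^4+u(k)+w(k)$, with unknown $\theta$ and bounded noise, cannot be globally stabilized by feedback [20].

Our results have further limitations. The admissible amplitude $\eta_0$ depends on the plant. The threshold $h_0$ is exponential in $n$ when $d\ge2$, and below it we have only the second bound in (9). We also give no efficient implementation of Step 4 or of the final robust design.

*Remark 5.* Corollary 1 does not use the matrix inequality of [1, Theorem 2], which as printed admits only zero control action. In the notation of that paper, $\Xi_1$ and $\Xi_2$ share the block $G/2$. The vector whose second and third blocks are $[0;y]$ and $[0;-y]$, and whose other blocks vanish, thus annuls the quadratic form of $\widetilde{\mathcal H}+\alpha\widetilde{\mathcal S}$. Semidefiniteness places this vector in the kernel, which forces $y^\top\mathcal G\widetilde{\mathcal F}_1=0$ for all $y$. The fifth and sixth blocks likewise give $\mathcal G\widetilde{\mathcal F}_2=0$.

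## V. Case Study

We verify the two conditions by hand for the three plants of [1], with $h$ as a free parameter, and then show that our bounds are nearly sharp.

Suppose that the linear part of $(X_n,\sigma X_n,u_{0,0})$ maps onto $\mathbb R^{2n+m}$. Composing it with the lowest homogeneous part of a nonzero $g^\top\varphi$ gives a nonzero polynomial. Hence the rank test holds and $\nu\le d$, for every dictionary that contains the dynamics. We call this the *surjectivity condition*.

### A. Case Study 1: Academic System and Spacecraft

The academic system of [1] has the linearization

$$
x(k+1)=\begin{bmatrix}1&0.1\\0.1&1\end{bmatrix}x(k)+\begin{bmatrix}0.05&0\\0.02&0.01\end{bmatrix}x(k-h)+\begin{bmatrix}0.1\\0.1\end{bmatrix}u(k).
$$

Its delay-free part has a controllable mode $1.1$ and an uncontrollable mode $0.9$, so $H(s)=O(s)$.

To first order, the two entries of $X_2$ differ by $0.002u_{2,1}$, and those of $\sigma X_2$ differ by $0.002u_{2,2}$. Their first entries are freely assigned by $u_{1,0}$ and $u_{1,1}$. The surjectivity condition therefore holds.

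The spacecraft has a constant invertible input matrix. Its linearization is stabilizable, and $u_{1,0},u_{1,1},u_{0,0}$ alone give surjectivity. Both plants are uniformly safely learnable.

### B. Case Study 2: Jet Engine Compressor

The disturbance-free dynamics are

$$
\begin{aligned}
x_1(k+1)&=x_1(k)-0.1x_2(k-h)-0.15x_1(k-h)^2-0.05x_1(k)^3,\\
x_2(k+1)&=x_2(k)+0.1x_1(k-h)+0.1u(k).
\end{aligned}
$$

Here $X_2=(-0.01u_{2,1},\ 0.1u_{2,0}+0.1u_{1,0})$, so the surjectivity condition holds.

The delay-free linearization is not stabilizable. However, in (3) the law $u=-10x_2$ gives $|x_2|\le s$, and the interval $|x_1|\le(20s)^{1/3}$ is invariant for small $s$. Thus $H(s)=O(s^{1/3})$, and this plant is also uniformly safely learnable.

### C. Case Study 3: A Worst-Case Chain

Consider

$$
x_1(k+1)=u(k),\qquad x_{i+1}(k+1)=x_i(k-h)^d\quad(1\le i<n),
$$

with a dictionary that also contains $x_n(k-h)^d$. The input $u=0$ gives $H(s)=s$. The $i$-th entry of $X_n$ is $u_{i,i-1}^{\,d^{i-1}}$. Distinct dictionary monomials thus become distinct monomials in $\Psi$, so the rank test holds with $\nu=d^n$.

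For $h\ge h_0$, small $R$, and sufficiently small $\varepsilon$, Theorem 2 gives an experiment inside $\mathbb B_R$ with

$$
T\le nh+C,\qquad \|\hat\Theta-\Theta\|\le C\varepsilon R^{-(1+1/\ell)d^n}.
$$

Conversely, take any trajectory from rest with $|u|\le R$. The monomial $x_n(k-h)^d$ vanishes for $k<n(h+1)$ and never exceeds $R^{d^n}$ in modulus. Its coefficient cannot be learned unless $T>n(h+1)$. Moreover, some consistent model always has error at least

$$
\min\big(\rho-\|\Theta\|,\ \varepsilon R^{-d^n}\big).
$$

The duration is therefore optimal up to an additive constant, and the exponent is optimal up to the factor $1+1/\ell$.

## VI. Conclusion

We characterized the time-delayed polynomial plants that can be identified safely from near rest at a noise level common to all long delays. Neither of the two conditions involves the delay. One is a rank test on $n$ formal iterations, and the other asks that the delay-free part can be held near rest. Under these conditions and for small noise, one safe trajectory supports any safety specification of Corollary 1 that a known model supports at a constant multiple of the disturbance bound. Unknown delays, measurement noise, and efficient implementations are not addressed here.

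## References

[1] O. Akbarzadeh, M. H. Ashoori, A. Nejati, and A. Lavaei, "A data-driven Krasovskii-based approach for safety controller design of time-delayed uncertain polynomial systems," arXiv:2601.20298, 2026.

[2] B. Samari, O. Akbarzadeh, M. Zaker, and A. Lavaei, "From a single trajectory to safety controller synthesis of discrete-time nonlinear polynomial systems," *IEEE Control Systems Letters*, vol. 8, 2024.

[3] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[4] J. G. Rueda-Escobedo, E. Fridman, and J. Schiffer, "Data-driven control for linear discrete-time delay systems," *IEEE Transactions on Automatic Control*, vol. 67, 2022.

[5] M. Alsalti, V. G. Lopez, and M. A. Müller, "On the design of persistently exciting inputs for data-driven control of linear and nonlinear systems," *IEEE Control Systems Letters*, vol. 7, 2023.

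[6] E. D. Sontag, *Polynomial Response Maps*. Springer, 1979.

[7] E. D. Sontag, "On the observability of polynomial systems, I: Finite-time problems," *SIAM Journal on Control and Optimization*, vol. 17, 1979.

[8] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *Journal of Nonlinear Science*, vol. 12, 2002.

[9] X. Xia, L. A. Márquez, P. Zagalak, and C. H. Moog, "Analysis of nonlinear time-delay systems using modules over non-commutative rings," *Automatica*, vol. 38, 2002.

[10] J. Zhang, X. Xia, and C. H. Moog, "Parameter identifiability of nonlinear systems with time-delay," *IEEE Transactions on Automatic Control*, vol. 51, 2006.

[11] C. Califano and C. H. Moog, "Accessibility of nonlinear time-delay systems," *IEEE Transactions on Automatic Control*, vol. 62, 2017.

[12] F. Berkenkamp, M. Turchetta, A. P. Schoellig, and A. Krause, "Safe model-based reinforcement learning with stability guarantees," in *Advances in Neural Information Processing Systems*, 2017.

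[13] A. A. Ahmadi, A. Chaudhry, V. Sindhwani, and S. Tu, "Safely learning dynamical systems from short trajectories," in *Learning for Dynamics and Control*, 2021.

[14] Z. Zhao, J. Wang, and W. Lan, "Data-driven safe output regulation of strict-feedback linear systems with input delay," arXiv:2601.14089, 2026.

[15] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *Artificial Intelligence and Statistics*, 2021.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Mathematics of the USSR-Izvestiya*, vol. 7, 1973.

[18] P. M. Cohn, *Skew Fields: Theory of General Division Rings*. Cambridge University Press, 1995.

[19] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.

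[20] C. Li and L.-L. Xie, "On robust stability of discrete-time adaptive nonlinear control," *Systems & Control Letters*, vol. 55, 2006.
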